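\documentclass[11pt]{llncs}
\usepackage{fullpage,amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde O}
\newcommand{\Oe}{\tilde O_\eps}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\Lag}{\mathcal L}

\begin{document}
\title{Distributed All-Pairs Routing with Near-Optimal Vertex Congestion in Directed Networks in Near-Linear Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The betweenness centrality of a vertex is the load placed on it by all-pairs shortest path routing. In an unweighted directed network these loads can be computed in $O(n)$ rounds of the CONGEST model. We show that the maximum load can be \emph{minimized} almost as fast. The input is a directed network with vertex capacities and an arbitrary traffic matrix, of which each vertex knows only its own row. Capacities and demands are polynomially bounded integers. Our randomized algorithm finds a fractional routing whose congestion is within a factor $1+\eps$ of optimal in $n\cdot\mathrm{poly}(\log n,1/\eps)$ rounds, although there may be $n(n-1)$ commodities. For constant $\eps$ this is optimal up to logarithmic factors. If $q$ arcs also have capacities, the factor $n$ becomes $\min\{n+q,n^{3/2}\}$. The output consists of local forwarding tables and lists of $O(\log n)$ waypoints. To our knowledge these are the first subquadratic bounds for all-pairs multicommodity flow in general directed networks.
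\end{abstract}

\section{Introduction}

All-pairs shortest path computations in a distributed network cost little more than the time a vertex needs to receive its $n$ distances. Pontecorvi and Ramachandran~\cite{PR} compute all pairs shortest paths (APSP) and betweenness centrality (BC) in unweighted directed graphs in $O(n)$ rounds. Bernstein and Nanongkai~\cite{BN} solve weighted APSP in $\Ot(n)$ rounds.

BC has a direct meaning for the network that computes it. If every ordered pair sends one unit of traffic and spreads it evenly over its shortest paths, then vertex $v$ relays exactly $BC(v)$ units. A large value thus reveals a bottleneck, but the bottleneck may be avoidable. Take four equal groups of vertices in a cycle, with all arcs from each group to the next, and add a vertex $z$ with arcs to and from all others. Then $BC(z)=\Theta(n^2)$, whereas routing around the cycle puts load $O(n)$ on every vertex.

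In this paper we ask whether a network can find the best routing about as fast as it can measure the load of shortest path routing. We show that it can, up to a factor $1+\eps$ in the load, for every directed network and every traffic matrix.

\medskip\noindent{\bf Minimum-Congestion Routing.}
Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ arcs. Each vertex and each arc has a capacity $c(\cdot)$, which is a positive integer or $\infty$. Each pair $s\ne t$ has an integer demand $D(s,t)\ge0$, and $t$ is reachable from $s$ whenever $D(s,t)>0$. A \emph{routing} spreads each $D(s,t)$ fractionally over walks from $s$ to $t$. The \emph{load} of an arc is the traffic that crosses it. The load of a vertex is the traffic that passes through it as an interior vertex. The \emph{congestion} is the largest ratio of load to capacity, and $\OPT$ is the least congestion of a routing.

Computing $\OPT$ is the maximum concurrent multicommodity flow problem. With unit demands, unit vertex capacities and no arc capacities, $\OPT$ is the fractional \emph{vertex-forwarding index}~\cite{CCRS}. This is the least value that the maximum betweenness can take when paths need not be shortest.

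\subsection{CONGEST Model}

The vertices of $G$ are processors that work in synchronous rounds. In a round, $O(\log n)$ bits may be sent over each arc in each direction, whatever its capacity. Local computation is free, and we allow it to use exact real numbers. The graph is simple and weakly connected. A vertex $s$ initially knows its own capacity, its incident arcs with their capacities, and the row $D(s,\cdot)$. All finite capacities and demands are at most $U=\mathrm{poly}(n)$.

In $O(n)$ rounds the network can build a spanning tree, learn $n$ and $U$, and number its vertices. With the tree it can compute and broadcast $n$ sums or maxima in $O(n)$ rounds. We write $\Ot$ to hide a factor $\mathrm{poly}(\log n)$ and $\Oe$ to hide a factor $\mathrm{poly}(\log n,1/\eps)$. With high probability (w.h.p.) means with probability $1-n^{-\gamma}$ for any desired constant $\gamma$. For a table $x$ we write $|x|$ for the sum of its entries.

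Our output is a \emph{waypoint routing}, in the style of segment routing~\cite{SR}. It has two parts.
\begin{itemize}
\item There is a collection of named \emph{tunnels}, each with an end vertex. Every other vertex on a tunnel stores, under the tunnel's name, a probability distribution on its outgoing arcs.
\item For each $t$ with $D(s,t)>0$, vertex $s$ stores a probability distribution on lists of $O(\log n)$ tunnels. The last tunnel of each list ends at $t$.
\end{itemize}
A packet draws a list at $s$. It follows each tunnel in turn, choosing arcs by the stored distributions, until it reaches that tunnel's end. We require that it arrive at $t$ with probability one. The resulting distribution on walks is the routing.

\section{Our Results}

\begin{theorem}\label{thm:main}
Let $G$ be a directed network with capacities and demands as above, and let $0<\eps<1$. There is a randomized CONGEST algorithm that w.h.p.\ outputs a waypoint routing and a number $\hat\lambda$, known to all vertices, such that the congestion of the routing is at most $\hat\lambda$ and $\OPT\le\hat\lambda\le(1+\eps)\OPT$. It runs in\\
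{\bf (I)} $\Oe(n)$ rounds if only vertices have finite capacities;\\
{\bf (II)} $\Oe(\min\{n+q,\,n^{3/2}\})$ rounds if, in addition, $q$ arcs have finite capacities.
\end{theorem}

\begin{theorem}\label{thm:lb}
Even if only vertices have finite capacities and the underlying undirected graph has constant diameter, each of the following takes $\Omega(n/\log n)$ rounds with success probability $2/3$: approximating $\OPT$ within any fixed polynomial factor, and outputting any waypoint routing.
\end{theorem}

Table~\ref{tab} summarizes the bounds. For constant $\eps$, part (I) is tight up to logarithmic factors. We do not know whether part (II) is tight when $q$ is much larger than $n$. The exponents hidden in $\Oe$ are large, and we have not tried to reduce them.

\begin{table}
\centering
\begin{tabular}{|l|c|c|}\hline
Problem in a directed network & Previous rounds & This paper\\\hline\hline
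Loads of shortest path routing (unweighted BC) & $O(n)$~\cite{PR} & \\\hline
$(1+\eps)$-optimal routing, vertex capacities & $O(n^2)$ (trivial) & $\Oe(n)$\\\hline
The same, with $q$ arc capacities & $O(n^2)$ (trivial) & $\Oe(n+q)$\\\hline
The same, with capacities on all arcs & $O(n^2)$ (trivial) & $\Oe(n^{3/2})$\\\hline
\end{tabular}
\medskip
\caption{Round bounds for an arbitrary traffic matrix. The trivial algorithm broadcasts the input. It needs quadratic time even on sparse graphs, because of the traffic matrix.}\label{tab}
\end{table}

\subsection{New Techniques}

A local first-order method can route traffic to $N$ destinations over paths of $h$ arcs in about $Nh$ rounds. For all pairs this is $n^2$. If a path is cut at random hubs of decreasing density, then each piece with $h$ arcs ends at one of $\Ot(n/h)$ hubs, and the product $Nh$ drops to $\Ot(n)$. The difficulty is to decide which hubs each of the $n^2$ pairs should use. This depends on the unknown optimal flow, and the table of distances between hubs is too large to broadcast. Three ideas deal with it.

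\begin{itemize}
\item \emph{Choosing hubs by perturbed searches.} We divide the traffic into $\Oe(n)$ bundles, each with a single destination. Every bundle gets its own random discount at every hub. One search then chooses the hubs of all sources in the bundle. Reversing the search in time, as in the accumulation phase of~\cite{PR}, delivers the demand of each piece to the vertex where that piece starts.

\item \emph{Tolls that cannot create many ties.} If the chosen pieces cannot be routed, the local method returns cheap tolls that lengthen many of them. This makes progress unless the traffic can switch to other hubs at almost no cost. The tolls depend on the discounts, so they might be arranged to create such ties. But with $n$ capacity constraints there are only $2^{O(n\log n)}$ toll vectors. We show that with $\Oe(n)$ bundles, \emph{every} toll vector leaves almost all traffic with a clear best choice. A bounded potential then limits the number of searches per bundle to $\Oe(1)$, however long the paths are.

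\item \emph{Counting distance tables.} Ties depend on the tolls only through distances to and from hubs. Counting these tables instead of the toll vectors gives the $n^{3/2}$ bound for arbitrarily many arc capacities.
\end{itemize}

\subsection{Related Work}

Linear-round algorithms for BC appear in~\cite{Hua} for undirected graphs and in~\cite{PR} for directed graphs. The latter builds on the pipelining of Lenzen and Peleg~\cite{LP}.

Distributed multicommodity flow goes back at least to the local algorithm of Awerbuch and Leighton~\cite{AL}, which treats every commodity on every edge in each of polynomially many iterations. Awerbuch, Khandekar and Rao~\cite{AKR} converge in a number of iterations that is near-linear in the path length, in a model where the commodities can read the edge loads without a bandwidth limit. In CONGEST, the closest work we know is by Haeupler, Hershkowitz and Saranurak~\cite{HHS}. They approximate $h$-length flows in directed graphs in $\Ot(h^{17}/\eps^9)$ rounds and give multicommodity extensions. Single-commodity flow is treated in~\cite{GKKLP} for undirected graphs and in~\cite{deVos} for directed graphs. None of these results gives $o(n^2)$ rounds for our problem. In other models, see~\cite{Madry,CGS} for sequential algorithms on directed graphs, and~\cite{HJLSW} for a parallel algorithm on undirected graphs with vertex capacities. The last of these also works by reducing to paths with few steps.

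We use several known ideas. Random hubs are due to Ullman and Yannakakis~\cite{UY}, and a hierarchy of them is central to~\cite{BN}. Random perturbation of costs follows Kalai and Vempala~\cite{KV}, and our margin estimate for a fixed toll is the memorylessness argument of~\cite{MPX}. The flow-or-toll alternative in Lemma~\ref{lem:leg} resembles the cutmatches of~\cite{HHS}. Our local method uses Sherman's area-convex regularizer~\cite{Sherman,JST}, and the outermost loop is standard multiplicative weights~\cite{PST}.

\medskip\noindent{\bf Organization of the Paper.}
Section~\ref{sec:search} reviews pipelined searches. Section~\ref{sec:alg} proves Theorem~\ref{thm:main}, and Section~\ref{sec:lb} proves Theorem~\ref{thm:lb}. The Appendix analyzes the local method.

\section{Pipelined Searches and Their Reversal}\label{sec:search}

A \emph{layered search} takes place in $O(\log n)$ copies of $G$. We call the copy $(v,i)$ of $v$ in layer $i\ge0$ a \emph{state}. The arcs of each layer have positive integer lengths, known to both ends. There may also be a \emph{transition} from $(v,i)$ to $(v,i-1)$, with a nonnegative integer length known to $v$. Given a root $(t,0)$ and a radius, the search computes a tree of shortest paths into the root from all states within that radius. Each state learns its distance, its parent, and the vertices at which its tree path makes transitions.

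The next lemma combines random delays~\cite{LMR} with the timestamp reversal of~\cite{PR}.

\begin{lemma}\label{lem:search}
W.h.p., $N\le\mathrm{poly}(n)$ layered searches of radius at most $r\le\mathrm{poly}(n)$ can be completed in $\Ot(N+r)$ rounds. Within the same bound, one can then compute subtree sums in all the trees, or pass $O(\log n)$ bits down all the trees.
\end{lemma}

\begin{proof}
Each root picks a uniform delay in $\{1,\dots,N\}$. A state announces its distance and its list of transitions at the step equal to the delay plus that distance. Arcs have positive length and transitions are internal to a vertex, so the distance is final by then, as in Dijkstra's algorithm. A fixed state announces at a fixed step with probability at most $1/N$, independently for different searches. Hence w.h.p.\ each vertex makes $O(\log^2n)$ announcements per step, and a step takes $\Ot(1)$ rounds.

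A child at another vertex announces strictly later than its parent. So replaying the steps passes information down the trees, and replaying them in reverse order computes subtree sums.\qed
\end{proof}

\section{Minimum-Congestion Routing}\label{sec:alg}

We build the algorithm from the inside out. Section~\ref{sec:leg} routes traffic to one set of hubs. Section~\ref{sec:way} chooses the hubs and routes a noticeable part of the demand at a prescribed price. Section~\ref{sec:full} completes the routing.

\subsection{Normalization, Hubs and Parameters}\label{sec:setup}

Split each vertex $v$ into an arc $(v_{\rm in},v_{\rm out})$ of capacity $c(v)$, and let the demand of $(s,t)$ go from $s_{\rm out}$ to $t_{\rm in}$. The network simulates the split graph with constant overhead. A waypoint routing of the split graph gives one of $G$: vertex $v$ uses the tables of $v_{\rm out}$, and a tunnel ends on the first visit to its end vertex, which can only reduce loads.

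From now on only arcs have capacities. Let $E_c$ be the set of arcs of finite capacity, and redefine $n$ and $q=|E_c|$ for the split graph. It suffices to prove the bound $\Oe(W)$ for each of the two values
\[W=n+q\qquad\text{and}\qquad W=n^{3/2}.\]

We assume $1/n\le\eps\le1/100$ and aim at ratio $1+19\eps$. For smaller $\eps$ the trivial algorithm is fast enough. We first search from every $t$ in $G-E_c$. If every demand can avoid $E_c$, then $\OPT=0$ and the search trees serve as tunnels. Otherwise $1/(qU)\le\OPT\le n^2U$.

Fix, for the analysis, an optimal routing $f^*$ supported on polynomially many simple paths.

\medskip\noindent{\bf Profiles.}
A \emph{profile} is a sequence $(H_0,h_0),\dots,(H_j,h_j)$ of vertex sets and positive integers with $H_0=V$. A path \emph{fits} the profile if it can be cut into consecutive, possibly empty, pieces $P_j,\dots,P_0$ such that $P_i$ ends in $H_i$ and has at most $h_i$ arcs. Let $k=\lceil\log_2n\rceil+1$, and let $C$ be a large constant.

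\begin{itemize}
\item For $W=n+q$, set $h_i=2^{i+1}$. For $1\le i<k$, put each vertex in $H_i$ independently with probability $\min\{1,C\ln n/2^i\}$. We use the $k$ profiles $(H_0,h_0),\dots,(H_j,h_j)$ with $0\le j<k$.
\item For $W=n^{3/2}$, set $h=\lceil\sqrt n\rceil$. Put each vertex in $H$ independently with probability $\min\{1,C\ln n/h\}$. We use the two profiles $(V,h)$ and $(V,h),(H,n)$.
\end{itemize}

\begin{lemma}\label{lem:fit}
W.h.p.\ every path of $f^*$ fits one of the profiles, and $1\le|H_i|h_i=O(W\log n)$ in every profile.
\end{lemma}

\begin{proof}
The size bounds follow from Chernoff bounds. For the first family, take a path with at least $2^j$ and fewer than $2^{j+1}$ arcs. For $1\le i\le j$, the $2^{i-1}$ vertices that lie more than $2^{i-1}$ and at most $2^i$ arcs before its end include a vertex of $H_i$ w.h.p. Cut the path at these vertices. For the second family, a path with more than $h$ arcs has a vertex of $H$ among its last $h$ vertices w.h.p. A union bound over the paths finishes the proof.\qed
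\end{proof}

We assume these events from now on. The hub sets are broadcast in $\Ot(n)$ rounds.

\medskip\noindent{\bf Parameters.}
Let $C'$ be a constant that is large compared with $C$, and set
\begin{gather*}
\alpha=\frac{\eps}{2k},\quad \beta=\frac{\eps^2}{k},\quad
\delta=\Big\lceil\frac{8n}{\beta}\Big\rceil,\quad
\sigma=\Big\lceil\frac{32k\delta}{\alpha\beta}\Big\rceil,\quad
\Gamma=\lceil C\sigma\ln n\rceil,\quad
\Lambda=\Big\lceil\frac{k\Gamma}{\eps}\Big\rceil,\\
I=\Big\lceil\frac{32\Lambda}{\alpha\beta\delta}\Big\rceil+1,\quad
\rho=\frac{I\delta}{\eps\alpha\Lambda},\quad
K=\Big\lceil C'\Big(\frac{32}{\alpha\beta}\Big)^2W\ln^2n\Big\rceil,\quad
R_0=\max\Big\{\frac{4n^3}{\alpha\beta},\,nK\Big\}.
\end{gather*}
Here $\Lambda$ is the length scale of a route, $\sigma$ is the scale of the random discounts, and $\delta$ is the margin that counts as a tie. Note that
\begin{equation}\label{eq:par}
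2n,\ k\delta,\ k\Gamma\le\eps\Lambda,\qquad \Lambda=\Oe(n),\qquad \Lambda/\delta,\ I,\ \rho=\Oe(1),\qquad K=\Oe(W).
\end{equation}

The algorithm tries each guess $\lambda=(1+\eps)^i/(qU)$, for $i=0,1,\dots$, up to the first that is at least $n^2U$. For a given guess, multiply all demands by $Z=qU\lceil R_0/\eps\rceil$ and all capacities by $\lambda Z$. We keep the names $D$, $c$ and $f^*$. Now every positive demand is at least $R_0/\eps$ and every capacity is at least $1$. The guess is \emph{valid} if $\lambda\ge\OPT$, in which case the loads of $f^*$ are at most $c$. Below, $c\cdot\ell$ means $\sum_{e\in E_c}c(e)\ell(e)$.

\subsection{Routing One Leg}\label{sec:leg}

Let $H\subseteq V$ be nonempty. Let the arcs have polynomially bounded integer lengths $w(e)\ge p$, where $1\le p\le\Lambda$. A \emph{leg table} gives an integer amount $x(v,b)\ge0$, known to $v$, to be sent from $v$ to $b\in H$. We require that $x(v,b)>0$ only if $\dist_w(v,b)\le2\Lambda$, and that $X=|x|$ satisfy $4n^3/\beta\le X\le\mathrm{poly}(n)$. Put $B=\sum_{v,b}x(v,b)\dist_w(v,b)$, where zero entries contribute nothing.

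\begin{lemma}\label{lem:leg}
In $\Oe(n+|H|\Lambda/p)$ rounds, w.h.p., the network finds one of the following.\\
{\bf (a) Flows.} A table $x'\le x$ with $|x'|\ge(1-\beta)X$, and for each $b\in H$ an integer flow $f_b$ with supplies $x'(\cdot,b)$ and sink $b$, in which no flow leaves $b$. The sum $f=\sum_bf_b$ satisfies $f\le\rho c$ and $w\cdot f\le B+\delta X$.\\
{\bf (b) A toll.} Integers $\ell(e)\in[0,\delta]$ for $e\in E_c$, with $c\cdot\ell\le\delta X/\rho$ and
\[\sum_{v,b}x(v,b)\min\{\delta,\ \dist_{w+\ell}(v,b)-\dist_w(v,b)\}\ \ge\ \beta\delta X/8.\]
\end{lemma}

The proof uses the following solver, which is analyzed in the Appendix. Let $A$ be a matrix with $N$ columns and entries in $\{0,\pm1\}$. Suppose it has no zero row and at most three nonzero entries per column. For vectors $\mathbf w$, $\mathbf b$ and $0<u\le1$, let $\Lag(f,z)=\mathbf w\cdot f+z\cdot(Af+\mathbf b)$, where $f\ge0$ and $0\le z\le u$.

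\begin{lemma}\label{lem:solver}
Let $T\ge1$ be an integer and $0<\xi<1/2$. In $O(T\log(1/\xi))$ iterations one can compute $\bar f\ge0$ and $0\le\bar z\le u$ such that, for all $f\ge0$,
\[\max_{0\le z\le u}\Lag(\bar f,z)\le\Lag(f,\bar z)+\frac{24\big(\|f\|_1\ln(1+\|f\|_\infty)+N\big)}{T}+9\xi\big(\|\bar f\|_1+\|f\|_1\big).\]
In an iteration each row announces one number of $O(\log(1/\xi))$ bits. Each column computes its value from the announcements of its rows, and each row computes its next announcement from the values of its columns.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem:leg}.}
By Lemma~\ref{lem:search}, each $v$ learns $d(v,b)=\min\{\dist_w(v,b),2\Lambda\}$ for all $b\in H$. Amounts $x(b,b)$ need no routing and are always included in $x'$. For any nonnegative variables $f_b(e)$, with $f=\sum_bf_b$, define the excess and the overflow
\[\ex(v,b)=x(v,b)+\sum_{e\text{ into }v}f_b(e)-\sum_{e\text{ out of }v}f_b(e)\quad(v\ne b),\qquad \ov(e)=f(e)-\rho c(e)\quad(e\in E_c).\]
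Consider
\[\Lag(f;\phi,\ell)=w\cdot f+\sum_{v\ne b}\phi(v,b)\ex(v,b)+\sum_{e\in E_c}\ell(e)\ov(e),\qquad 0\le\phi\le d+\delta,\quad0\le\ell\le\delta,\]
and let $\Pen(f)$ be its maximum over $\phi$ and $\ell$. For every arc $(u,v)$ we have $w(u,v)\ge d(u,b)-d(v,b)$. Hence $w\cdot f\ge B-\sum d(v,b)\ex(v,b)$. Writing $(\cdot)_+$ for the positive part, we obtain
\begin{equation}\label{eq:pen}
\Pen(f)\ge w\cdot f\qquad\text{and}\qquad \Pen(f)\ge B+\delta\Big(\sum\ex_++\sum\ov_+\Big).
\end{equation}

\emph{Running the solver.} After we divide $w$, $\phi$ and $\ell$ by $3\Lambda$, this is an instance of Lemma~\ref{lem:solver} with $N\le n^3\le X$. Vertex $v$ handles the rows $(v,b)$. Both ends of an arc $e$ handle the columns $(b,e)$ and, if $e\in E_c$, the row $e$. So an iteration takes $O(|H|)$ rounds when $\xi$ is inverse polynomial.

Take $f=0$ in Lemma~\ref{lem:solver}. With~(\ref{eq:pen}) this gives $\|\bar f\|_1\le\Pen(\bar f)\le75\Lambda X+27\Lambda\xi\|\bar f\|_1$, so $\|\bar f\|_1\le150\Lambda X$ for $\xi\le1/(54\Lambda)$. We can therefore choose an inverse polynomial $\xi$ and $T=O(\Lambda^2\log n/(\beta\delta p))=\Oe(\Lambda/p)$ so that
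\begin{equation}\label{eq:gap}
\Pen(\bar f)\le\Lag(f;\bar\phi,\bar\ell)+\beta\delta X/4\qquad\text{whenever }\|f\|_1\le3\Lambda X/p\text{ and }\|f\|_\infty\le X.
\end{equation}

\emph{Extracting flows.} On each overfull arc, scale all the values $\bar f_b(e)$ down so that their sum is $\rho c(e)$. Then round all values down to integers, and call the result $\hat f$.

For each $b$, place $x(v,b)$ units at each $v$ and run $J=\lceil12\Lambda/(\beta p)\rceil$ steps. In a step, each $v\ne b$ sends as many of its units as possible along outgoing arcs, never exceeding a total of $\hat f_b(e)$ on an arc $e$ over all steps. It discards the units that it cannot send. Units that reach $b$ stay there.

Now run the steps in reverse. A vertex learns how many units of each of its shipments reached $b$, and credits them to the shipments that it received one step earlier, or to its own supply. The credited units form integer flows $f_b\le\hat f_b$ with supplies $x'\le x$. All this takes $O(|H|J)$ rounds. The network tests the two global inequalities in (a), and returns the flows if they hold. Otherwise it returns $\ell=\lfloor\bar\ell\rfloor$.

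\emph{If $\Pen(\bar f)\le B+\beta\delta X/2$, the test succeeds.} The cost bound follows from~(\ref{eq:pen}). Lowering the value on an arc raises the total positive excess by at most the amount removed. So by~(\ref{eq:pen}) the total positive excess of $\hat f$ is at most $\beta X/2+n^3\le3\beta X/4$. A vertex discards units only after exhausting its outgoing arcs, so it discards at most its positive excess. A unit still moving after $J$ steps has crossed $J$ arcs. There are at most $\|\hat f\|_1/J\le3\Lambda X/(pJ)\le\beta X/4$ such units. Hence $|x'|\ge(1-\beta)X$.

\emph{If $\Pen(\bar f)>B+\beta\delta X/2$, then (b) holds.} For $x(v,b)>0$, put $\Delta(v,b)=\dist_{w+\bar\ell}(v,b)-\dist_w(v,b)$. Let $f$ send $x(v,b)$ along a shortest $(w+\bar\ell)$-path if $\Delta(v,b)<\delta$, and leave it at $v$ otherwise. These paths have at most $3\Lambda/p$ arcs, so~(\ref{eq:gap}) applies. Also
\[\Lag(f;\bar\phi,\bar\ell)\le B+\sum x(v,b)\min\{\delta,\Delta(v,b)\}-\rho\,c\cdot\bar\ell.\]
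Therefore $\sum x\min\{\delta,\Delta\}-\rho\,c\cdot\bar\ell\ge\beta\delta X/4$. The sum is at most $\delta X$, so $c\cdot\bar\ell\le\delta X/\rho$. Rounding $\bar\ell$ down lowers each distance by at most $n\le\beta\delta/8$. This proves (b).\qed

\medskip
Each flow $f_b$ in (a) defines a tunnel with end $b$, in which a vertex chooses an outgoing arc with probability proportional to $f_b$.

\begin{lemma}\label{lem:tunnel}
If at most $x'(v,b)$ traffic enters this tunnel at each $v$, then it reaches $b$ with probability one, and its load is at most $f_b$.
\end{lemma}

\begin{proof}
We show by induction on $r$ that the load of the first $r$ moves is at most $f_b$. The traffic that is at $v\ne b$ before one of the first $r+1$ moves is at most $x'(v,b)$ plus the inflow of $f_b$ at $v$. This equals the outflow of $f_b$ at $v$, and the traffic is divided in proportion to $f_b$. This proves the bound, so the expected number of moves is finite. A walk can stop only at $b$.\qed
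\end{proof}

\subsection{Choosing the Waypoints}\label{sec:way}

Algorithm~\ref{alg:partial} receives an integer residual demand $R\le D$ with $|R|\ge R_0$, prices $y\ge0$ supported on $E_c$, and a threshold $a>0$ with $y(e)/a\le\mathrm{poly}(n)$. It tries to route a noticeable part of $R$ at a price of about $a$ per unit.

\medskip\noindent{\bf Bundles.}
Let $R_t=\sum_sR(s,t)$. Destination $t$ gets $\lceil KR_t/|R|\rceil$ \emph{bundles}, so there are at most $K+n$ bundles in all. Each source $s$ divides $R(s,t)$ into nearly equal integers $R(s,\tau)$, one for each bundle $\tau$ of $t$. The total amount in a bundle is at most $|R|/K+n\le2|R|/K$.

\medskip\noindent{\bf Routes.}
Fix a profile $(H_0,h_0),\dots,(H_j,h_j)$ and an integer toll vector $L\ge0$ supported on $E_c$. In layer $i$, arc $e$ has length
\[w_i(e)=\Big\lceil\frac{\Lambda y(e)}{a}\Big\rceil+p_i+L(e),\qquad\text{where }p_i=\Big\lceil\frac{\eps\Lambda}{kh_i}\Big\rceil.\]
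For every bundle $\tau$ and every $1\le i\le j$, each $b\in H_i$ draws an independent integer \emph{discount} $g_\tau(i,b)\ge0$ with $\Pr[g_\tau(i,b)\ge r]=(1-1/\sigma)^r$. W.h.p.\ all discounts are at most $\Gamma$. The algorithm gives up otherwise.

Let $\tau$ be a bundle of $t$. A \emph{route} for $(s,\tau)$ is a sequence $s=b_{j+1},b_j,\dots,b_1,b_0=t$ with $b_i\in H_i$ for $i\le j$. Its \emph{leg} $i$ is the pair $(b_{i+1},b_i)$, and its length is
\[\sum_{i=0}^j\dist_{w_i}(b_{i+1},b_i)+\sum_{i=1}^j\big(\Gamma-g_\tau(i,b_i)\big).\]
Let $\val_L(s,\tau)$ be the least length of a route. This is the distance from $(s,j)$ to $(t,0)$ in a layered graph whose transition from $(b,i)$ to $(b,i-1)$ has length $\Gamma-g_\tau(i,b)$. So one layered search finds a best route for every source of the bundle.

Call $(s,\tau)$ \emph{active} if $\val_L(s,\tau)\le(1+4\eps)\Lambda$. By the \emph{mass} of a set of pairs $(s,\tau)$ we mean the sum of their amounts $R(s,\tau)$.

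\begin{algorithm}[ht]
\caption{Partial-Routing$(R,y,a)$}\label{alg:partial}
\begin{algorithmic}[1]
\State form the bundles
\For{each profile}
\State $L\gets0$; draw the discounts, which stay fixed for this profile
\For{$I$ iterations}
\State run the layered searches of all bundles; let $X$ be the active mass
\State {\bf if} $X<\alpha|R|$ {\bf then} go to the next profile\label{st:few}
\State reverse the searches to obtain $x_i(v,b)$, the active mass whose chosen route has leg $i$ equal to $(v,b)$\label{st:rev}
\State apply Lemma~\ref{lem:leg} to $(H_i,w_i,p_i,x_i)$ for $i=0,\dots,j$
\If{some call returns a toll} add one such toll to $L$
\Else
\State call leg $i$ from $v$ to $b$ \emph{good} if $x_i'(v,b)\ge(1-\eps)x_i(v,b)$
\State {\bf return} the active pairs all of whose legs are good, with their routes and tunnels\label{st:ret}
\EndIf
\EndFor
\EndFor
\State {\bf return} failure
\end{algorithmic}
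\end{algorithm}

In Step~\ref{st:rev}, the traffic that begins leg $i$ at $v$ is the traffic that enters state $(v,i)$ by a transition, or at its source if $i=j$. Its amount is a subtree sum, and $v$ knows the next waypoint $b$. Thus $v$ obtains $x_i(v,\cdot)$ with no further communication. In Step~\ref{st:ret}, one pass down the trees tells each source whether all its legs are good.

The tables $x_i$ meet the requirements of Lemma~\ref{lem:leg}, since $X\ge\alpha R_0$ and active routes have length at most $2\Lambda$. We also have $|H_i|\Lambda/p_i\le k|H_i|h_i/\eps=\Oe(W)$. By~(\ref{eq:par}) and Lemmas~\ref{lem:search} and~\ref{lem:leg}, Algorithm~\ref{alg:partial} takes $\Oe(W)$ rounds.

We now establish its correctness. First we describe what a successful call returns.

\begin{lemma}\label{lem:valid}
If Algorithm~\ref{alg:partial} does not fail, it routes an integer demand $R'\le R$ with $|R'|\ge\alpha|R|/2$. The loads of this routing are at most a vector $\mu$, known to the ends of each arc, with $\mu\le2k\rho c$ and $y\cdot\mu\le(1+8\eps)a|R'|$.
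\end{lemma}

\begin{proof}
For each $i$ we have $|x_i|-|x_i'|\le\beta X$, so the legs that are not good carry mass at most $\beta X/\eps$. Hence $|R'|\ge X-k\beta X/\eps=(1-\eps)X\ge\alpha|R|/2$.

Let $f^i$ be the total flow returned for layer $i$, and set $\mu=(1-\eps)^{-1}\sum_if^i$. On a good leg the accepted traffic is at most $x_i'(v,b)/(1-\eps)$. By Lemma~\ref{lem:tunnel} and linearity, the loads are at most $\mu$. Clearly $\mu\le2k\rho c$.

The legs of an active route have total length at most $(1+4\eps)\Lambda$. So
\[\sum_iw_i\cdot f^i\le(1+4\eps)\Lambda X+k\delta X\le(1+5\eps)\Lambda X.\]
Since $y\le(a/\Lambda)w_i$, we get $y\cdot\mu\le(1+5\eps)(1-\eps)^{-2}a|R'|\le(1+8\eps)a|R'|$.\qed
\end{proof}

Call $(s,\tau)$ \emph{tied under $L$} if $\val_L(s,\tau)$ is finite and two different routes have length less than $\val_L(s,\tau)+\delta$. Routes are sequences of hubs, so several shortest paths between the same hubs do not make a tie. The next lemma holds for all tolls at once. This matters because the algorithm chooses its tolls after seeing the discounts.

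\begin{lemma}\label{lem:ties}
Fix $R$, $y$, $a$ and a profile. W.h.p.\ over the discounts, for every $L\in\{0,\dots,I\delta\}^{E_c}$, the mass tied under $L$ is at most $\alpha\beta|R|/16$.
\end{lemma}

\begin{proof}
First fix $L$, a pair $(s,\tau)$ that has a route of finite length, and a layer $1\le i\le j$. For $b\in H_i$, consider the least length of a route with $b_i=b$. Say that $b$ \emph{wins} if it minimizes this quantity, with equal values resolved by vertex number. Condition on all discounts other than $g_\tau(i,b)$. If $b$ can win at all, it wins exactly when $g_\tau(i,b)\ge r$, for some integer $r\ge0$. If $g_\tau(i,b)\ge r+\delta$, it wins by a margin of at least $\delta$. Given that $b$ wins, this has probability $(1-1/\sigma)^\delta\ge1-\delta/\sigma$. Summing over $b$, the winner of layer $i$ has margin less than $\delta$ with probability at most $\delta/\sigma$.

Two different routes differ in some layer. So $(s,\tau)$ is tied with probability at most $k\delta/\sigma\le\eta$, where $\eta=\alpha\beta/32$.

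The tied masses of different bundles are independent. The bundles have sizes at most $2|R|/K$ that sum to $|R|$, so the sum of their squares is at most $2|R|^2/K$. By Hoeffding's inequality, the tied mass exceeds $2\eta|R|$ with probability at most
\[\exp(-\eta^2K)\le\exp(-C'W\ln^2n).\]

It remains to take a union bound. If $W=n+q$, there are $(I\delta+1)^q=\exp(O(W\log n))$ vectors $L$. Suppose $W=n^{3/2}$. The profile with $j=0$ has only one route per pair, and hence no ties. In the other profile, route lengths depend on $L$ only through the numbers $\dist_{w_1}(v,b)$ and $\dist_{w_0}(b,v)$ with $v\in V$ and $b\in H$. Each of these is either always infinite, or exceeds its value at $L=0$ by an integer in $[0,nI\delta]$. So there are at most $(nI\delta+1)^{2n|H|}=\exp(O(W\log^2n))$ different events. In both cases the claim follows for large $C'$.\qed
\end{proof}

Let $M(a)$ be the amount of traffic that $f^*$ sends on paths $P$ with $y(P)>a$.

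\begin{lemma}\label{lem:succ}
If the guess is valid and $M(a)\le(1-\eps)|R|$, then w.h.p.\ Algorithm~\ref{alg:partial} does not fail.
\end{lemma}

\begin{proof}
For each pair $(s,t)$, keep as much as possible of its traffic in $f^*$ on paths of price at most $a$, but no more than $R(s,t)$. Since $R\le D$, the total kept is at least $|R|-M(a)\ge\eps|R|$. By Lemma~\ref{lem:fit}, a part $f^\circ$ of it, of value at least $\eps|R|/k=2\alpha|R|$, fits a single profile. We show that the algorithm succeeds on this profile if it has not returned earlier.

\emph{Step~\ref{st:few} never abandons the profile.} Each toll added to $L$ costs at most $\delta|R|/\rho$. So at all times
\[c\cdot L\le I\delta|R|/\rho=\eps\alpha\Lambda|R|.\]
The loads of $f^\circ$ are at most $c$. Thus at most $\alpha|R|$ of its traffic uses paths with $L(P)>\eps\Lambda$. Take any other path $P$ of $f^\circ$, from $s$ to $t$, and cut it according to the profile. For every bundle $\tau$ of $t$, the cut points form a route of length at most
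\[(\Lambda+n)+(\eps\Lambda+n)+\eps\Lambda+k\Gamma\le(1+4\eps)\Lambda.\]
The four terms bound the rounded prices, the terms $p_i$, the tolls and the transitions. So $(s,\tau)$ is active for all bundles $\tau$ of $t$. These paths carry at least $\alpha|R|$ in total and at most $R(s,t)$ for each pair. Hence $X\ge\alpha|R|$.

\emph{Not all $I$ iterations can add a toll.} Define
\[\Psi(L)=\sum_{s,\tau}R(s,\tau)\min\{\val_L(s,\tau),\,2\Lambda\}.\]
Then $0\le\Psi\le2\Lambda|R|$, and no term decreases when $L$ grows. Suppose that a toll $\ell$ from layer $i$ is added. Let $(s,\tau)$ be active and not tied, and suppose that $\ell$ lengthens leg $i$ of its chosen route by $\Delta$. That route grows by at least $\Delta$, and every other route was already longer by at least $\delta$. So $\val(s,\tau)$ grows by at least $\min\{\delta,\Delta\}$. The cap $2\Lambda$ does not hide this, because $(1+4\eps)\Lambda+\delta\le2\Lambda$.

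By Lemma~\ref{lem:leg}(b) and Lemma~\ref{lem:ties}, $\Psi$ increases by at least
\[\frac{\beta\delta X}{8}-\delta\cdot\frac{\alpha\beta|R|}{16}\ \ge\ \frac{\alpha\beta\delta|R|}{16}.\]
A total of $I$ such increases would exceed $2\Lambda|R|$. So some iteration reaches Step~\ref{st:ret}.\qed
\end{proof}

\subsection{Routing All the Traffic}\label{sec:full}

Algorithm~\ref{alg:full} raises the threshold $a$ gradually, so that cheap traffic is routed first. Its outer loop then adjusts the prices to the loads. Put
\[\omega=2k\rho\Big(1+\frac2\alpha\ln|D|\Big),\qquad Q=\Big\lceil\frac{\omega\ln(q+1)}{\eps^2}\Big\rceil.\]
Both are $\Oe(1)$.

\begin{algorithm}[ht]
\caption{Routing for one guess $\lambda$}\label{alg:full}
\begin{algorithmic}[1]
\State $\nu\gets0$\Comment{$\nu$ bounds the load of everything routed so far}
\For{$Q$ phases}
\State $y(e)\gets\exp\big(\eps\nu(e)/(\omega c(e))\big)/c(e)$ for $e\in E_c$; \ $Y_0\gets\max_ey(e)c(e)$
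\State $R\gets D$; \ $a\gets\eps Y_0/|D|$
\While{$|R|\ge R_0$}
\State run Partial-Routing$(R,y,a)$
\If{it succeeds} $R\gets R-R'$; \ $\nu\gets\nu+\mu$
\ElsIf{$a<nY_0$} $a\gets(1+\eps)a$
\Else\ abandon the guess
\EndIf
\EndWhile
\EndFor
\State each source $s$ uses the tunnel lists found for $(s,t)$ in proportion to the amounts routed on them
\end{algorithmic}
\end{algorithm}

The prices are never transmitted, since both ends of $e$ know $\nu(e)$. To obtain $Y_0$ it suffices to broadcast the arc data that maximize $\nu(e)/c(e)$. These consist of the integer $(1-\eps)\nu(e)$ and the input capacity. As $c\ge1$, we have $y(e)\le Y_0$. So $y(e)/a$ is polynomially bounded, and every simple path has price at most $nY_0$.

\begin{lemma}\label{lem:phase}
A phase makes $\Oe(1)$ calls to Algorithm~\ref{alg:partial}, and it increases $\nu$ by a vector $\nu'\le\omega c$. If the guess is valid, then w.h.p.\ the phase is completed and $y\cdot\nu'\le(1+12\eps)Y$, where $Y=c\cdot y$.
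\end{lemma}

\begin{proof}
There are $O(\eps^{-1}\log n)$ thresholds $a_0,a_1,\dots$. Each success multiplies $|R|$ by at most $1-\alpha/2$, so there are at most $1+(2/\alpha)\ln|D|$ successes. With Lemma~\ref{lem:valid} this gives the first sentence.

Let the guess be valid, and assume the conclusion of Lemma~\ref{lem:succ} for every call. For $a\ge nY_0$ we have $M(a)=0$, so the guess is not abandoned. Let $r_i$ be the amount routed at thresholds larger than $a_i$. If $r_i>0$, then a call failed at $a_i$, and at that time $r_i\le|R|<M(a_i)/(1-\eps)$. Moreover,
\[\sum_i(a_{i+1}-a_i)M(a_i)=\sum_Pf^*(P)\sum_{i:\,a_i<y(P)}(a_{i+1}-a_i)\le(1+\eps)\sum_Pf^*(P)\,y(P)\le(1+\eps)Y.\]
By Lemma~\ref{lem:valid} and summation by parts,
\[y\cdot\nu'\le(1+8\eps)\Big(a_0|D|+\sum_i(a_{i+1}-a_i)r_i\Big)\le(1+8\eps)\Big(\eps+\frac{1+\eps}{1-\eps}\Big)Y\le(1+12\eps)Y.\]
\qed
\end{proof}

\noindent{\it Proof of Theorem~\ref{thm:main}.}
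A completed phase leaves less than $R_0$ unrouted in total. It therefore routes at least $(1-\eps)D(s,t)$ for \emph{every} pair. So for any guess that is not abandoned, the final routing has loads at most $\nu/((1-\eps)Q)$. In the original units its congestion is at most
\[\frac{\lambda}{(1-\eps)Q}\ \max_{e\in E_c}\frac{\nu(e)}{c(e)}.\]
The network computes this bound for each such guess. It outputs the least bound as $\hat\lambda$, together with the corresponding routing. In particular $\hat\lambda\ge\OPT$.

Now take the least valid guess, for which $\lambda\le(1+\eps)\OPT$. Consider $Y=\sum_{e\in E_c}\exp(\eps\nu(e)/(\omega c(e)))$, which is initially $q$. We have $e^{\eps r}\le1+(1+\eps)\eps r$ for $0\le r\le1$. So by Lemma~\ref{lem:phase} a phase increases $Y$ by at most
\[(1+\eps)\frac{\eps}{\omega}\,y\cdot\nu'\le(1+14\eps)\frac{\eps}{\omega}\,Y.\]
After $Q$ phases, taking logarithms gives, for every $e\in E_c$,
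\[\frac{\nu(e)}{c(e)}\le\frac{\omega\ln q}{\eps}+(1+14\eps)Q\le(1+15\eps)Q.\]
Hence $\hat\lambda\le(1+\eps)(1+15\eps)(1-\eps)^{-1}\OPT\le(1+19\eps)\OPT$.

Over all guesses there are $\Oe(1)$ calls to Algorithm~\ref{alg:partial}. Each uses fresh discounts and takes $\Oe(W)$ rounds, and a union bound covers all failure events. A tunnel is named by its call, its layer and its end vertex, and every list has at most $k$ tunnels. The split graph has at most $n$ more capacitated arcs than the input graph. Choosing the smaller value of $W$ and rescaling $\eps$ gives (I) and (II).\qed

\section{A Lower Bound}\label{sec:lb}

\noindent{\it Proof of Theorem~\ref{thm:lb}.}
Take vertices $s,a,b,t_0,\dots,t_r$ with $r=n-4$, and arcs $(s,a)$ and $(s,b)$. Alice simulates $s$, and Bob simulates all other vertices. A round costs them $O(\log n)$ bits. In both constructions below each $t_i$ is adjacent to $a$ or $b$, so the undirected diameter is at most four.

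For the value, let Alice hold $S\subseteq\{1,\dots,r\}$ and Bob hold $S'\subseteq\{1,\dots,r\}$. Set $D(s,t_i)=1$ for $i\in S\cup\{0\}$, and let all other demands be zero. Add the arc $(b,t_i)$ for every $i$, and the arc $(a,t_i)$ for every $i\notin S'$. Let $c(a)=U$ and $c(b)=1$. If $S$ and $S'$ are disjoint, then $\OPT\le n/U$. Otherwise one unit must pass through $b$, and $\OPT\ge1$. For a large enough polynomial $U$, the approximation decides set disjointness. This needs $\Omega(r)$ bits~\cite{KS}.

For the routing, set all $D(s,t_i)=1$. Bob attaches each $t_i$ by an incoming arc to exactly one of $a$ and $b$, chosen at random. The tables at $s$ determine the distribution of a packet's first arc, and a packet that takes the wrong arc never arrives. So Alice learns $r+1$ independent random bits from Bob, which needs $\Omega(r)$ bits of communication.\qed

\section{Conclusion}

In a directed network with vertex capacities, a near-optimal routing of all pairs can be found in about the time needed to compute betweenness centrality. The number of commodities does not enter the bound. What enters is the number of bits needed to describe the effect of the tolls, since this determines how many independent bundles are needed to prevent ties.

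The main open question is whether $\Oe(n)$ rounds suffice when every arc of a dense graph has a capacity. It would also be interesting to remove the randomness, and to replace the waypoint lists by tables that depend only on the destination.

\begin{thebibliography}{99}
\bibitem{AKR} B.~Awerbuch, R.~Khandekar, and S.~Rao. Distributed algorithms for multicommodity flow problems via approximate steepest descent framework. In \emph{SODA}, 2007.
\bibitem{AL} B.~Awerbuch and T.~Leighton. Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks. In \emph{STOC}, 1994.
\bibitem{BN} A.~Bernstein and D.~Nanongkai. Distributed exact weighted all-pairs shortest paths in near-linear time. In \emph{STOC}, 2019.
\bibitem{CGS} L.~Chen, A.~Graur, and A.~Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373, 2025.
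\bibitem{CCRS} F.~Chung, E.~Coffman, M.~Reiman, and B.~Simon. The forwarding index of communication networks. \emph{IEEE Trans.\ Inf.\ Theory}, 33(2), 1987.
\bibitem{SR} C.~Filsfils, N.~K.~Nainar, C.~Pignataro, J.~C.~Cardona, and P.~Francois. The segment routing architecture. In \emph{GLOBECOM}, 2015.
\bibitem{GKKLP} M.~Ghaffari, A.~Karrenbauer, F.~Kuhn, C.~Lenzen, and B.~Patt-Shamir. Near-optimal distributed maximum flow. In \emph{PODC}, 2015.
\bibitem{HHS} B.~Haeupler, D~E.~Hershkowitz, and T.~Saranurak. Maximum length-constrained flows and disjoint paths: Distributed, deterministic and fast. In \emph{STOC}, 2023.
\bibitem{HJLSW} B.~Haeupler, Y.~Jiang, Y.~Long, T.~Saranurak, and S.~Wang. Parallel $(1+\epsilon)$-approximate multi-commodity mincost flow in almost optimal depth and work. arXiv:2510.20456, 2025.
\bibitem{Hua} Q.-S.~Hua, H.~Fan, M.~Ai, L.~Qian, Y.~Li, X.~Shi, and H.~Jin. Nearly optimal distributed algorithm for computing betweenness centrality. In \emph{ICDCS}, 2016.
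\bibitem{JST} A.~Jambulapati, A.~Sidford, and K.~Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. In \emph{NeurIPS}, 2019.
\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J.\ Comput.\ Syst.\ Sci.}, 71(3), 2005.
\bibitem{KS} B.~Kalyanasundaram and G.~Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM J.\ Discrete Math.}, 5(4), 1992.
\bibitem{LMR} T.~Leighton, B.~Maggs, and S.~Rao. Packet routing and job-shop scheduling in $O(\mathrm{congestion}+\mathrm{dilation})$ steps. \emph{Combinatorica}, 14(2), 1994.
\bibitem{LP} C.~Lenzen and D.~Peleg. Efficient distributed source detection with limited bandwidth. In \emph{PODC}, 2013.
\bibitem{Madry} A.~M\k{a}dry. Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms. In \emph{STOC}, 2010.
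\bibitem{MPX} G.~Miller, R.~Peng, and S.~C.~Xu. Parallel graph decompositions using random shifts. In \emph{SPAA}, 2013.
\bibitem{PST} S.~Plotkin, D.~Shmoys, and \'E.~Tardos. Fast approximation algorithms for fractional packing and covering problems. \emph{Math.\ Oper.\ Res.}, 20(2), 1995.
\bibitem{PR} M.~Pontecorvi and V.~Ramachandran. Distributed algorithms for directed betweenness centrality and all pairs shortest paths. arXiv:1805.08124, 2018.
\bibitem{Sherman} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{STOC}, 2017.
\bibitem{UY} J.~Ullman and M.~Yannakakis. High-probability parallel transitive-closure algorithms. \emph{SIAM J.\ Comput.}, 20(1), 1991.
\bibitem{deVos} T.~de~Vos. Minimum cost flow in the CONGEST model. In \emph{SIROCCO}, 2023.
\end{thebibliography}

\section{Appendix}

\subsection{The Local Solver}

We prove Lemma~\ref{lem:solver}. The regularizer is that of~\cite{Sherman,JST}. Those methods normalize over a simplex, which would cost a global sum in every iteration. We work on the nonnegative orthant instead, and we account for the rounding of messages.

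Let $|A|$ be the matrix of absolute values of the entries of $A$, and let $z^2$ be the entrywise square of $z$. Put $\kappa=24$ and
\[\mathcal R(f,z)=\tfrac12\,z^2\cdot|A|f+\kappa\sum_jf_j(\ln f_j-1).\]
This function is convex for $f\ge0$ and $0\le z\le1$. To see this, assign to each nonzero entry $(i,j)$ the term $\frac12f_jz_i^2+\frac\kappa3f_j\ln f_j$. Its Hessian has positive diagonal and determinant $\kappa/3-z_i^2>0$. What remains of $\mathcal R$ is convex, because a column has at most three nonzero entries. Also
\begin{equation}\label{eq:range}
\mathcal R(f,z)-\min\mathcal R\le\kappa\big(\|f\|_1\ln(1+\|f\|_\infty)+N\big).
\end{equation}

\medskip\noindent{\bf The iteration.}
The columns keep a vector $S$ and the rows keep a vector $P$, with $S_0=0$ and $P_0=0$. In step $r=1,\dots,T$ define, entrywise,
\[F_r(z)=\exp\Big(-\frac{S_{r-1}+\mathbf w+A^{\top}z+\frac12|A|^{\top}z^2}{\kappa}\Big),\qquad
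Z_r(f)=\mathrm{clip}_{[0,u]}\Big(\frac{P_{r-1}+Af+\mathbf b}{|A|f}\Big),\]
where $\mathrm{clip}$ returns the nearest point of the interval.

In the maximum norm, the map $z\mapsto\ln F_r(z)$ is $(6/\kappa)$-Lipschitz. Suppose $\ln f$ moves along a line at unit speed. Then the ratio $\theta$ in a coordinate of $Z_r$ changes at speed at most $1+|\theta|$. This is at most $2$ wherever the clipping is inactive. So $\ln f\mapsto Z_r(f)$ is $2$-Lipschitz, and $Z_r\circ F_r$ is a contraction with factor $1/2$.

Start from $z=0$ and apply $Z_r\circ F_r$ a total of $\lceil\log_2(4/\xi)\rceil$ times, rounding down to multiples of $\xi/8$ each time. Only these rounded vectors are announced. The last one, $\tilde z_r$, is within $\xi/2$ of the fixed point. Set
\[f_r=F_r(\tilde z_r),\qquad z_r=Z_r(f_r),\qquad S_r=S_{r-1}+\mathbf w+A^{\top}\tilde z_r,\qquad P_r=P_{r-1}+Af_r+\mathbf b.\]
Then $\|z_r-\tilde z_r\|_\infty\le\xi$. The outputs $\bar f$ and $\bar z$ are the averages of the $f_r$ and of the $z_r$.

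\medskip\noindent{\bf The analysis.}
Let $S_0'=0$ and $S_r'=S_r+\frac12|A|^{\top}(\tilde z_r^2-z_r^2)$. By construction,
\[\kappa\ln f_r+\tfrac12|A|^{\top}z_r^2+S_r'=0,\qquad z_r=\mathrm{clip}_{[0,u]}\big(P_r/(|A|f_r)\big).\]
These are the optimality conditions for minimizing the convex function $\mathcal R(f,z)+S_r'\cdot f-P_r\cdot z$ over $f\ge0$ and $0\le z\le u$. So $(f_r,z_r)$ is a minimizer.

We have $S_r'-S_{r-1}'=\mathbf w+A^{\top}z_r+e_r$ with $\|e_r\|_\infty\le9\xi$. Define the linear functions
\[G_r(f,z)=(\mathbf w+A^{\top}z_r+e_r)\cdot f-(Af_r+\mathbf b)\cdot z.\]
Then $(f_r,z_r)$ minimizes $\mathcal R+G_1+\dots+G_r$. Induction on $T$, which is the be-the-leader argument of~\cite{KV}, gives for all feasible $(f,z)$
\[\min\mathcal R+\sum_{r=1}^TG_r(f_r,z_r)\le\mathcal R(f,z)+\sum_{r=1}^TG_r(f,z).\]
Expanding the definitions,
\[G_r(f_r,z_r)-G_r(f,z)=\Lag(f_r,z)-\Lag(f,z_r)+e_r\cdot(f_r-f).\]
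Sum over $r$ and divide by $T$. Since $\Lag$ is affine in each argument and $f_r\ge0$,
\[\Lag(\bar f,z)-\Lag(f,\bar z)\le\frac{\mathcal R(f,z)-\min\mathcal R}{T}+9\xi\big(\|\bar f\|_1+\|f\|_1\big).\]
Together with~(\ref{eq:range}), this proves the lemma.\qed

\end{document}
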